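\documentclass{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}

\title{Mistake-Bounded Language Generation with a Changing Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Peale and Reingold showed that a generator can limit itself to $\log_2 N$ invalid outputs on a class of $N$ languages, and to $O(\log i)$ on the $i$-th language of a countable class. We ask how many mistakes are needed after an unannounced change of target, or after the last noisy example, if the bound may not depend on what came before. For finite classes, $N-1$ mistakes suffice and a single change can force $\Omega(N/\log N)$. For countable classes, we prove that a bound depending on $i$ alone exists and that its optimal growth is \emph{half-exponential}. If $h$ is non-decreasing and $h(h(i))\ge 2^i$, a deterministic generator achieves $2i\,h(i)^2$. Conversely, on one fixed class, every non-decreasing bound $f$ satisfies $f(7i\,f(i))\ge 2^{\Omega(i)}$ for infinitely many $i$, even for randomized generators. In particular, $O(2^{i^{\varepsilon}})$ is attainable for every $\varepsilon>0$, and no quasi-polynomial bound is. The positive result is specific to generation: in learning from correct demonstrations, from which the logarithmic bounds were derived, there is a countable class that admits no such bound at all.
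\end{abstract}

\section{Introduction}

\citet{km} introduced language generation in the limit as a relaxation of the identification problem of \citet{gold}. An adversary reveals strings from an unknown language, and a generator tries to produce further strings of that language without ever being told whether it has succeeded. Much of the literature bounds the time at which the generator errs for the last time. \citet{kpr} proposed counting the errors instead. They showed that $\lfloor\log_2 N\rfloor$ mistakes suffice for a class of $N$ languages, and that $O(\log i)$ suffice when the target is the $i$-th language of a countable class. These bounds hold however long the interaction lasts and however the languages intersect.

Both bounds assume that one language explains the stream from its first round. A long-running generator may instead face a source that changes, or one that begins with a period of corrupted data. \citet{kpr} do treat noisy streams, but their guarantee grows linearly with the number of bad examples, so it says little about what happens once the data are clean again. In online classification with a finite class, a change is cheap. The learner sees its errors, restarts the Halving algorithm when it runs out of hypotheses, and pays $O(\log N)$ per change. A generator may never be given a reason to restart.

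\begin{example}[An invisible change]\label{ex:nested}
Let $\calL=\{L_1,L_2\}$, where $L_2\subset L_1$ and $L_1\setminus L_2$ is infinite. The adversary shows one element of $L_1\setminus L_2$ and then changes its target from $L_1$ to $L_2$. Every example still lies in $L_1$, so nothing reveals the change. The weighted algorithm of \citet{kpr} has discarded $L_2$, and may output elements of $L_1\setminus L_2$ forever.
\end{example}

The remedy in this example is to generate from $L_2$ throughout. In general, the generator has to hedge among all languages that fit some recent stretch of the stream, and a language can leave and re-enter this set any number of times. We call the worst-case number of mistakes made after the target becomes $L_i$ the \emph{recovery bound} of $L_i$, and ask:

\begin{quote}
\textbf{Q1.} \textit{Does the logarithmic mistake bound for finite classes survive a single change of target?}\\[5pt]
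\textbf{Q2.} \textit{Is there a recovery bound for countable classes that depends only on the index of the new target? If so, how fast must it grow?}
\end{quote}

\subsection{Our Contributions}

The answer to (Q1) is no. The answer to (Q2) is yes, at a rate strictly between polynomial and exponential: the optimal bound behaves like a function that gives the exponential when composed with itself. All our algorithms are deterministic. All our lower bounds hold for randomized generators, on streams fixed in advance.

\begin{enumerate}
\item \textbf{A General Recipe for Recovery.} For each growth function $g$ we give a generator with recovery bound $2i\,g(i)\,2^{g^{-1}(i)}$ on every countable class (Theorem~\ref{thm:recipe}). It needs no information about the number or timing of the changes.

\item \textbf{An Exponential Price for Finite Classes.} A recovery bound of $N-1$ is always attainable (Theorem~\ref{thm:finite-upper}), and one change can force $\Omega(N/\log N)$ mistakes (Theorem~\ref{thm:finite-lower}).

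\item \textbf{A Half-Exponential Law for Countable Classes.} Our main result consists of the upper and lower bounds of Theorems~\ref{thm:count-upper} and~\ref{thm:count-lower}. Together they show that the $\alpha$-th fractional iterate of $x\mapsto 2^x$ is an attainable growth rate when $\alpha>1/2$ and is not attainable when $\alpha<1/2$ (Corollary~\ref{cor:half}).

\item \textbf{Recovery from Noise.} The same bounds govern the number of mistakes after the last noisy example, whatever the amount of noise (Section~\ref{sec:noise}). The countable-class guarantee cannot come from a general reduction to learning from demonstrations, because its analogue in that model is false (Theorem~\ref{thm:lfd}).
\end{enumerate}

\section{Related Work}

\citet{lrt} and \citet{cp} developed the uniform and non-uniform versions of generation in the limit. \citet{kpr} obtained their mistake bounds by adapting a weight update that \citet{joshi} designed for learning from correct demonstrations. Since then, \citet{noregret} have characterized optimal mistake counts by game trees and introduced an agnostic regret, measured from the first round. \citet{jko} and \citet{oracle} study computational constraints, and \citet{genlimit} determine the trade-off between mistakes and convergence time on a family of staircase classes. We are not aware of earlier work on recovery bounds.

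Generation from noisy examples has been studied by \citet{rr}, \citet{bpz}, \citet{mvyz}, \citet{lz} and \citet{bc}, who ask whether and when the generator becomes permanently correct. Closer to our algorithms is the memoryless generator of \citet{kmsv}, which intersects languages that contain the latest example. Our general recipe starts each round from this idea. Their analysis bounds the failures of that generator in terms of the sizes of the finite intersections among the first $i$ languages, and no function of $i$ bounds these sizes.

Guarantees on every time interval are a classical goal in prediction with expert advice \citep{lw,hw,hs}, where losses are observed. The standard device of repeatedly giving each expert a little fresh weight also works for generation, and gives bounds logarithmic in the \emph{time} of the change (Section~\ref{sec:finite-upper}). Our results determine the cost of removing that dependence.

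Fractional iterates of the exponential are treated by \citet{szekeres}. Half-exponential growth has appeared before in circuit complexity \citep{mvw}.

\section{Generation with a Changing Target}

We use the game of \citet{kpr}. The universe $\calX$ is countably infinite, and $\calL=\{L_1,L_2,\dots\}$ is a finite or countable list of infinite subsets of $\calX$. A \emph{stream} is a sequence $x_1,x_2,\dots$ of distinct elements of $\calX$. In round $t$ the generator $\calG$, having seen $x_1,\dots,x_{t-1}$, outputs an \emph{unseen} element $\hat x_t\notin\{x_1,\dots,x_{t-1}\}$. Then $x_t$ is revealed, and there is no other feedback. The generator knows $\calL$ and is not restricted computationally. If it is randomized, probabilities refer to its coins, with the stream held fixed. We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

A finite set $\sigma$ of indices is \emph{exhausted} in round $t$ if $\bigcap_{i\in\sigma}L_i\subseteq\{x_1,\dots,x_{t-1}\}$. The empty intersection is $\calX$, so the empty set is never exhausted. If $\sigma$ is exhausted, then each of $\hat x_t$ and $x_t$ lies outside some language of $\sigma$.

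\subsection{Counting mistakes after a change}

\begin{definition}[Recovery Bound]
The \emph{recovery bound} of $\calG$ for $L_i$ is
\[
R(\calG,i):=\sup\ \sum_{t\ge s}\Pr[\hat x_t\notin L_i],
\]
where the supremum is over all $s\ge1$ and all streams with $x_t\in L_i$ for every $t\ge s$.
\end{definition}

Restricting to $s=1$ gives the non-uniform mistake bound of \citet{kpr}. The definition also controls finite stretches of the stream.

\begin{lemma}\label{lem:interval}
If $s\le t$ and $x_s,\dots,x_{t-1}\in L_i$, then $\sum_{r=s}^{t}\Pr[\hat x_r\notin L_i]\le R(\calG,i)$.
\end{lemma}

\begin{proof}
Replace $x_t,x_{t+1},\dots$ by distinct unseen elements of the infinite set $L_i$. This does not affect the first $t$ outputs.
\end{proof}

Consequently, if the successive targets are $L_{i_1},\dots,L_{i_k}$, the expected total number of mistakes is at most $\sum_j R(\calG,i_j)$.

\begin{remark}
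We allow an arbitrary prefix before round $s$, which only strengthens the upper bounds. The classes in Theorems~\ref{thm:finite-lower} and~\ref{thm:count-lower} contain the language $\calX$. Their hard streams therefore involve just one change of target within the class, from $\calX$ to a sublanguage, as in Example~\ref{ex:nested}.
\end{remark}

\section{A General Recipe for Recovery}\label{sec:recipe}

The generator would like to output an element of every language that contains the latest example. When this set of languages is exhausted, some language has to give way and risk a mistake. There are two ways to limit how often that happens to a given language.

\begin{enumerate}
\item \textbf{Seniority.} A language can give way to languages that have been consistent for longer. If it is the target, the next example refutes one of those languages, which then loses its seniority. Treating $m$ languages in this way costs about $m$ mistakes.
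\item \textbf{Exhaustion.} A language can always give way to the first $\ell$ languages. As long as the other languages involved stay the same, each of the $2^{\ell}$ membership patterns can be used up only once. This costs about $2^{\ell}$ mistakes.
\end{enumerate}

Fix a non-decreasing \emph{growth function} $g:\N\to\N$ with $g(i)\ge i$, and let $g^{-1}(i)$ be the number of indices $u$ with $g(u)<i$. These indices are $1,\dots,g^{-1}(i)$, and $g^{-1}(i)<i$. We settle a conflict between $u<v$ by seniority if $v\le g(u)$, and in favor of $u$ otherwise. Language $i$ then incurs costs of about $g(i)$ and $2^{g^{-1}(i)}$. These balance when $g(g(u))\approx 2^u$.

The difficulty is that these rules do not define an order. If $u<v\le g(u)<w\le g(v)$, then $u$ may give way to $v$, $v$ to $w$, and $w$ to $u$. Moreover, when $u$ gives way, the next example may refute only $w$, which is too far down the list to pay for a mistake on $u$. We deal with this by passing credit for a refutation from larger indices to smaller ones, using two clocks per language.

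\begin{definition}[Resets and Refreshes]\label{def:clocks}
Every index is reset and refreshed in round $0$. Let $a_t(i)$ be the last round before $t$ in which $i$ is reset, and $b_t(i)$ the last round before $t$ in which it is refreshed. In a round $r\ge1$, index $i$ is \emph{reset} if $i>r$ or $x_r\notin L_i$. It is \emph{refreshed} if at least one of the following holds:
\begin{enumerate}
\item[(R1)] $i$ is reset in round $r$;
\item[(R2)] some $j$ with $i<j\le g(i)$ and $a_r(j)\le a_r(i)$ is reset in round $r$;
\item[(R3)] some $j$ with $i<j\le g(i)$ and $b_r(j)\le a_r(i)$ is refreshed in round $r$.
\end{enumerate}
\end{definition}

All indices above $r$ are refreshed by (R1), so the refreshes of round $r$ are determined by downward induction from $i=r$. In words, $i$ is refreshed the first time after its own last reset that each $j\in(i,g(i)]$ is reset, and the first time that each such $j$ is refreshed.

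\begin{definition}[Victim]\label{def:victim}
In round $t$, index $u$ \emph{yields to} index $v$ if $u<v\le g(u)$ and $b_t(v)\le a_t(u)$. For a finite nonempty $\sigma\subset\N$, put $w_0=\max\sigma$. As long as some member of $\sigma$ yields to $w_k$, let $w_{k+1}$ be the largest such member. The last term of the chain $w_0>w_1>\cdots$ is the \emph{victim} of $\sigma$.
\end{definition}

\begin{algorithm}[ht]
\caption{Generation with bounded recovery, for a growth function $g$}\label{alg:recipe}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State Let $P_t$ be the finite set of indices not reset in round $t-1$, and set $\sigma\gets P_t$.
\While{$\sigma$ is exhausted}
\State Remove the victim of $\sigma$ from $\sigma$.
\EndWhile
\State Output an unseen $\hat x_t\in\bigcap_{i\in\sigma}L_i$.
\State Observe $x_t$ and update the clocks as in Definition~\ref{def:clocks}.
\EndFor
\end{algorithmic}
\end{algorithm}

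\begin{theorem}\label{thm:recipe}
For every countable class and every growth function $g$, Algorithm~\ref{alg:recipe} satisfies
\[
R(\calG,i)\le 2i\,g(i)\,2^{g^{-1}(i)}\qquad\text{for all } i.
\]
\end{theorem}

The proof is in Appendix~\ref{app:recipe}. It divides the time after the change into at most $2i\,g(i)$ epochs. Whenever $i$ is the victim of a set, the members of that set above $g^{-1}(i)$ remain consistent until the epoch ends. Within an epoch, then, each membership pattern on the first $g^{-1}(i)$ languages accounts for at most one mistake.

We choose $g$ in Section~\ref{sec:countable}. We first treat finite classes, where seniority alone suffices and where our lower-bound construction is easiest to introduce.

\section{Recovering on Finite Language Classes}

\subsection{Two Algorithms}\label{sec:finite-upper}

The first algorithm below adapts the greedy rule of \citet{cp}, as analyzed by \citet{kpr}, by ordering languages by seniority instead of by index. The second combines the doubling rule of \citet{joshi} and \citet{kpr} with fresh weight, in the spirit of \citet{hw}. It keeps a logarithmic bound when the target never changes.

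\begin{theorem}\label{thm:finite-upper}
For every class of $N$ languages:
\begin{enumerate}
\item There is a generator with $R(\calG,i)\le N-1$ for all $i$.
\item There is a generator such that, for all $i$ and $s$, if $x_t\in L_i$ for every $t\ge s$, then it makes at most $\log_2N+2\min\{\log_2 s,\,N\}+2$ mistakes from round $s$ on.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Keep the languages in a queue. After each round $t$, move those that do not contain $x_t$ to the back. In each round, output an unseen element common to the longest prefix of the queue that is not exhausted. Suppose $x_t\in L_i$ and $\hat x_t\notin L_i$. Then the prefix ending at $L_i$ is exhausted, so $x_t$ lies outside some language ahead of $L_i$. That language moves behind $L_i$. No language overtakes $L_i$ while the examples lie in $L_i$, so this happens at most $N-1$ times after the change.

(2) Call round $t$ \emph{hard} if $t=1$ or the set $T_t=\{j:x_{t-1}\in L_j\}$ is exhausted. Two hard rounds $1<t<t'$ have $T_t\ne T_{t'}$, since otherwise $x_{t'-1}$ shows that $T_t$ was not exhausted in round $t$. The empty set is never exhausted, so there are at most $2^N$ hard rounds.

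In a round that is not hard, output an unseen element of $\bigcap_{j\in T_t}L_j$. From round $s$ on, such an output can be a mistake only in round $s$.

For the hard rounds, maintain weights, initially zero. In the $k$-th hard round, add $1/k^2$ to every weight, and output an unseen element that maximizes the total weight of the languages containing it. Then set the weight of $L_j$ to zero if $x_t\notin L_j$, and double it if $x_t\in L_j$ and $\hat x_t\notin L_j$. Since $x_t$ was also unseen, the languages missing $\hat x_t$ weigh no more than those missing $x_t$. This update therefore does not increase the total weight, which stays below $N\sum_k k^{-2}<2N$.

The first hard round from $s$ on, if there is one, has number $k\le\min\{s,2^N\}$. From then on the weight of $L_i$ is at least $1/k^2$, never decreases, and doubles with each mistake in a hard round. So there are at most $\log_2(2Nk^2)$ such mistakes.
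\end{proof}

\subsection{Lower Bounds}

We now build a class on which seniority is close to optimal. Its languages are divided into blocks. We track the recovery bound of the first block separately, since this is what we will need for countable classes.

For $n\ge2$, fix a code $C\subseteq\{0,1\}^n$ whose words differ pairwise in at least $n/4$ positions, of size $Q=Q(n)\ge e^{n/8}$. The greedy Gilbert--Varshamov construction gives such a code, because a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points by Hoeffding's inequality.

\begin{definition}[The Gadget $\Gamma(n,K)$]
Identify a finite subset of $\calX$ with $C^{K+1}$. Its elements $(c_0,\dots,c_K)$ are the \emph{core strings}, and $c_k$ is the \emph{$k$-entry} of such a string. For $0\le k\le K$, \emph{block $k$} consists of the $2n$ languages
\[
L_{k,p,\beta}=\{(c_0,\dots,c_K): c_k[p]=\beta\}\ \cup\ U_{k,p,\beta},\qquad p\in[n],\ \beta\in\{0,1\},
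\]
where the sets $U_{k,p,\beta}$ are infinite, pairwise disjoint, and contain no core string.
\end{definition}

\begin{lemma}\label{lem:gadget}
Let $A,B\in\N$ and $F=8A+1\le K$. Suppose a possibly randomized generator has recovery bound at most $A$ for every language in block $0$ of $\Gamma(n,K)$, and at most $B$ for every language in blocks $1,\dots,F$. Then $Q\le 8F^2B+1$.
\end{lemma}

The adversary repeatedly shows all core strings that have prescribed entries in blocks $0$ and $k,\dots,F$. The generator must then abandon one of these entries. If it abandons the $0$-entry, the adversary keeps that entry and moves up to level $k+1$. Otherwise the adversary keeps the other entries and rebuilds the lower levels with a new $0$-entry. The generator can afford the second choice only $O(FB)$ times in a row at a given level. With enough codewords, it must therefore abandon one and the same $0$-entry at all $F$ levels.

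\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Suppose that $Q\ge 8F^2B+2$. Say that $x\in\calX$ \emph{deviates from} $(k,c)$ unless $x$ is a core string with $k$-entry $c$. An element that does not deviate lies in all $n$ languages $L_{k,p,c[p]}$. An element that deviates lies outside at least $n/4$ of them: a core string does so by the distance of the code, and any other element lies in at most one of them. Summing Lemma~\ref{lem:interval} over these $n$ languages shows that if none of $x_s,\dots,x_{t-1}$ deviates from $(k,c)$, then
\begin{equation}\label{eq:budget}
\sum_{r=s}^{t}\Pr[\hat x_r\text{ deviates from }(k,c)]\le
\begin{cases}4A,&k=0,\\ 4B,&1\le k\le F.\end{cases}
\end{equation}

\paragraph{The adversary.}
For $1\le k\le F$, the procedure $\textsc{Raise}_k(c_k,\dots,c_F;Z)$ takes codewords $c_k,\dots,c_F$ and its own copy of a set $Z\subseteq C$. It repeats the following steps until it returns.
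\begin{enumerate}
\item If $k=1$, pick $q\in C\setminus Z$. If $k>1$, pick a codeword $c_{k-1}$ not picked earlier in this call, and let $q$ be the value returned by $\textsc{Raise}_{k-1}(c_{k-1},c_k,\dots,c_F;Z)$.
\item Show, one per round, all unseen core strings with $0$-entry $q$ and with entries $c_k,\dots,c_F$ in blocks $k,\dots,F$.
\item Let $t$ be the next round, which we call the \emph{test round}. If $\Pr[\hat x_t\text{ deviates from }(0,q)]\ge1/2$, return $q$. Otherwise the iteration \emph{fails}, and $q$ is added to $Z$.
\end{enumerate}
The probability in step 3 is determined by $x_1,\dots,x_{t-1}$, so the resulting sequence does not depend on the generator's coins.

Say that a core string \emph{matches} a call if it has entries $c_k,\dots,c_F$ in blocks $k,\dots,F$. A call is \emph{admissible} if $|Z|\le 8FB(F-k)$ and every matching string shown before the call has its $0$-entry in $Z$. We prove the following for admissible calls, by induction on $k$.
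\begin{enumerate}
\item[(a)] The call terminates, shows only matching strings, and returns a codeword $q$ outside the set $Z$ it was given.
\item[(b)] If $t$ is the next round when the call returns, then for some $s\le t$ the strings $x_s,\dots,x_{t-1}$ all have $0$-entry $q$, and $\sum_{r=s}^t\Pr[\hat x_r\text{ deviates from }(0,q)]\ge k/2$.
\end{enumerate}

\paragraph{Few iterations fail.}
Suppose the first $m$ iterations have been carried out and have failed, that they showed only matching strings, and that each showed at least one string in step 2. Their test rounds are then distinct. In a test round every matching string with $0$-entry $q$ has been seen, so the output deviates from $(0,q)$ or from some $(j,c_j)$ with $k\le j\le F$. In a failed iteration the second event has probability more than $1/2$. Apply \eqref{eq:budget} to these at most $F$ pairs $(j,c_j)$, from the start of the call to the $m$-th test round. This gives $m/2\le 4FB$, so $m\le 8FB$.

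\paragraph{The next iteration can be carried out.}
At this point $|Z|\le 8FB(F-k+1)<Q$. If $k=1$, a codeword $q\notin Z$ therefore exists. All matching strings shown so far have their $0$-entry in $Z$, so step 2 shows at least one string.

Let $k>1$. Since $m+2\le Q$, there are two codewords $c\ne c'$ not yet picked in this call. Every matching string shown so far with $(k-1)$-entry $c$ or $c'$ has its $0$-entry in $Z$. For strings shown before the call, this is admissibility. For strings shown in step 2 of a failed iteration, it holds because that iteration added its $q$ to $Z$. The earlier subcalls showed no such strings, by (a).

Thus the subcall with $c_{k-1}=c$ is admissible. By (a), it shows only matching strings with $(k-1)$-entry $c$, and returns some $q\notin Z$. The matching strings with $0$-entry $q$ and $(k-1)$-entry $c'$ are still unseen, so step 2 shows at least one string.

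By induction on $m$, every iteration can be carried out and at most $8FB$ of them fail. This proves (a).

\paragraph{The mistakes accumulate.}
For $k=1$, statement (b) holds with $s=t$. For $k>1$, take the interval that (b) provides for the last subcall. Step 2 extends it by at least one round, using only strings with $0$-entry $q$, and the final test round adds at least $1/2$ to the sum. This proves (b).

Finally, for any $c_F\in C$, the call $\textsc{Raise}_F(c_F;\emptyset)$ at the start of the stream is admissible. By (b) and \eqref{eq:budget} we get $F/2\le4A$, which contradicts $F=8A+1$.
\end{proof}

\begin{theorem}\label{thm:finite-lower}
For every sufficiently large $N$ there is a class of $N$ languages, one of which is $\calX$, on which every possibly randomized generator has $\max_iR(\calG,i)=\Omega(N/\log N)$.
\end{theorem}

\begin{proof}
For $M\in\N$, put $F=8M+1\le 9M$ and $n=\lceil 8\ln(650M^3)\rceil$. Then $Q\ge650M^3>8F^2M+1$. By Lemma~\ref{lem:gadget} with $A=B=M$, every generator has recovery bound greater than $M$ for some language of $\Gamma(n,F)$. This gadget has $2n(F+1)=O(M\log M)$ languages. Take the largest $M$ for which this number is less than $N$, add $\calX$, and pad the class with arbitrary further languages.
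\end{proof}

\begin{remark}
The blow-up is caused by the fact that mistakes are hidden. Suppose the generator were told of its mistakes. It could keep a set $V$ of candidates, output an unseen element lying in the most members of $V$, discard the candidates contradicted by the example or the feedback, and restart when $V$ is empty. After a mistake the survivors contain $x_t$ and not $\hat x_t$, so they are at most half of $V$. Each change would then cost at most $2\log_2N+1$ mistakes.
\end{remark}

\section{Non-Uniform Recovery}\label{sec:countable}

In a countably infinite class, arbitrarily many languages may be senior to $L_i$, so the queue of Theorem~\ref{thm:finite-upper} gives no bound in terms of $i$. We now show that balancing seniority against exhaustion gives the right rate of growth.

\subsection{A Half-Exponential Upper Bound}

\begin{theorem}\label{thm:count-upper}
Let $h:\N\to\N$ be non-decreasing with $h(h(i))\ge2^i$ for all $i$. Every countable class has a deterministic generator with
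\[
R(\calG,i)\le 2i\,h(i)^2\qquad\text{for all }i.
\]
\end{theorem}

\begin{proof}
We have $h(i)\ge i$, since otherwise $h(h(i))\le h(i)<i$. Apply Theorem~\ref{thm:recipe} with $g=h$, and let $\ell=h^{-1}(i)$. If $\ell\ge1$, then $h(\ell)<i$, and so $2^{\ell}\le h(h(\ell))\le h(i)$. If $\ell=0$, then $2^\ell\le h(i)$ trivially.
\end{proof}

\subsection{A Half-Exponential Lower Bound}

Suppose a generator has recovery bound $f$, and place block $0$ of a gadget among the first $i$ languages. The adversary of Lemma~\ref{lem:gadget} needs only $O(f(i))$ further blocks, and these end at index $O(i\,f(i))$. The lemma says that one of their languages must tolerate a number of mistakes exponential in $i$.

\begin{theorem}\label{thm:count-lower}
There is a countable class, with $L_1=\calX$, that has the following property. If $f:\N\to\N$ is non-decreasing and some possibly randomized generator has $R(\calG,i)\le f(i)$ for all sufficiently large $i$, then
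\[
f\bigl(7i\,f(i)\bigr)\ \ge\ \tfrac19\,e^{i/72}\qquad\text{for infinitely many }i.
\]
\end{theorem}

\begin{proof}
Start the list with $L_1=\calX$. Then append infinitely many gadgets on disjoint parts of $\calX$, listing each in order of its blocks. Each gadget is $\Gamma(n,Q(n))$, where $n$ is one more than the number of languages listed before it.

Consider a gadget late enough that the bound $f$ holds for all its languages. Put
\[
i=3n,\qquad A=f(i),\qquad F=8A+1,\qquad B=f(7iA).
\]
Then $A\le B$ and $F\le 9B$. We claim that $Q\le649B^3$. This is immediate if $F>Q$. Otherwise the gadget has blocks $0,\dots,F$. The indices in block $0$ are at most $n+2n=i$. The indices in blocks $1,\dots,F$ are at most
\[
n+2n(F+1)=n(16A+5)\le 7iA.
\]
Since $f$ is non-decreasing, Lemma~\ref{lem:gadget} applies and gives $Q\le 8F^2B+1\le649B^3$.

As $Q\ge e^{n/8}=e^{i/24}$ and $649<9^3$, we conclude that $B\ge e^{i/72}/9$.
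\end{proof}

For example, $f(i)=\lceil 2^{(\log_2 i)^c}\rceil$ is not attainable for any constant $c$, because quasi-polynomial functions are closed under products and composition.

\subsection{The Critical Order of Growth}

To compare the two theorems, we place them on the scale of fractional iterates. Define $S:[0,\infty)\to[0,\infty)$ by $S(x)=x$ on $[0,1]$ and $S(x)=S(\log_2x)+1$ for $x>1$. This is a continuous increasing bijection. For $\alpha\ge0$, let
\[
\exp_\alpha(x):=S^{-1}(S(x)+\alpha).
\]
Then $\exp_0(x)=x$, $\exp_1(x)=2^x$, and $\exp_\alpha\circ\exp_\beta=\exp_{\alpha+\beta}$.

\begin{corollary}\label{cor:half}
If $\alpha>1/2$, every countable class has a deterministic generator with $R(\calG,i)\le\exp_\alpha(i)$ for all sufficiently large $i$. If $0\le\alpha<1/2$, then on the class of Theorem~\ref{thm:count-lower} every possibly randomized generator has $R(\calG,i)>\exp_\alpha(i)$ for infinitely many $i$.
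\end{corollary}

\begin{proof}
We first check that for fixed $c\ge1$ and $\delta>0$,
\begin{equation}\label{eq:absorb}
x^c\le\exp_\delta(x)\qquad\text{for all sufficiently large }x.
\end{equation}
The function $S$ is $2$-Lipschitz on $[0,2]$. By its recursion it is then $2$-Lipschitz everywhere, since $\log_2$ is $1$-Lipschitz on $[2,\infty)$. Put $y=\log_2\log_2x$. Applying the recursion three times gives $S(x^c)-S(x)\le2\bigl(\log_2(y+\log_2c)-\log_2y\bigr)$, which tends to $0$. This proves \eqref{eq:absorb}.

Let $\alpha>1/2$. The function $h(i)=\lceil\exp_{1/2}(i)\rceil$ satisfies the hypothesis of Theorem~\ref{thm:count-upper}. By \eqref{eq:absorb}, for large $i$ we have $2i\,h(i)^2\le\exp_{1/2}(i)^4\le\exp_\alpha(i)$.

Let $\alpha<1/2$, and put $\delta=1/2-\alpha$ and $f(i)=\lceil\exp_\alpha(i)\rceil$. For large $i$, \eqref{eq:absorb} gives $7i\,f(i)\le\exp_\alpha(i)^3\le\exp_{\alpha+\delta}(i)$ and $i\le\exp_\delta(\sqrt i)$. Hence
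\[
f(7i\,f(i))\le\exp_{2\alpha+\delta}(i)+1\le\exp_{2\alpha+2\delta}(\sqrt i)+1=2^{\sqrt i}+1.
\]
By Theorem~\ref{thm:count-lower}, no generator has $R(\calG,i)\le f(i)$ for all large $i$.
\end{proof}

For $0<\varepsilon\le 1$ and large $i$, \eqref{eq:absorb} also gives $\exp_{3/4}(i)\le\exp_{3/4}(\exp_{1/4}(i^\varepsilon))=2^{i^\varepsilon}$. So a single generator has recovery bound $O(2^{i^\varepsilon})$ for every $\varepsilon>0$.

\section{Recovery from Noise}\label{sec:noise}

Now let the target $L_i$ be fixed, and call round $t$ \emph{noisy} if $x_t\notin L_i$. A \emph{burst} is a maximal run of consecutive noisy rounds. By definition, $R(\calG,i)$ is exactly the worst-case expected number of mistakes after the last noisy round, over all streams with finitely many noisy rounds. Our upper and lower bounds therefore apply unchanged to that quantity. They also give a guarantee that depends on the number of bursts and not on their length.

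\begin{corollary}\label{cor:bursts}
On a stream with at most $k$ bursts, the generator of Theorem~\ref{thm:finite-upper}(1) makes at most $(k+1)(N-1)$ mistakes in rounds that are not noisy. The generator of Theorem~\ref{thm:count-upper} makes at most $2(k+1)\,i\,h(i)^2$ such mistakes.
\end{corollary}

\begin{proof}
The rounds that are not noisy form at most $k+1$ intervals. Apply Lemma~\ref{lem:interval} to each.
\end{proof}

\subsection{Comparison to existing noisy mistake bounds}

For $N$ languages and $M$ noisy rounds, \citet{kpr} bound the total number of mistakes by $(1+2\gamma)M+(\log_2N)/\gamma$, where $\gamma\in(0,3/4]$ is a parameter. This is better than Corollary~\ref{cor:bursts} when the noise is scattered. However, the algorithm behind it has an infinite recovery bound already on two disjoint languages.

That algorithm multiplies the weight of a language by $1+\gamma$ when its own output misses the language, and by $1-\gamma$ when the example does. After $T$ examples from $L_1$, the ratio of the weight of $L_2$ to that of $L_1$ is at most $(1-\gamma^2)^T$. The ratio grows by a factor of at most $(1+\gamma)/(1-\gamma)$ per round. So if the examples then come from $L_2$, the algorithm keeps generating from $L_1$ for $\Omega_\gamma(T)$ rounds. The queue of Theorem~\ref{thm:finite-upper} makes one mistake after this change.

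\section{Open Directions}

Our results leave three questions open. (1) For finite classes, the optimal worst-case recovery bound lies between $\Omega(N/\log N)$ and $N-1$. Is it linear? (2) Corollary~\ref{cor:half} identifies the critical order of growth, but does not say what happens at that order. Is $O(\exp_{1/2}(i))$ attainable? (3) For finite classes, Theorem~\ref{thm:finite-upper}(2) combines a nearly optimal recovery bound with $O(\log N)$ mistakes on streams that never change. For countable classes, can a half-exponential recovery bound be combined with $O(\log i)$ mistakes on such streams?

\appendix

\section{Proofs from Section~\ref{sec:recipe}}\label{app:recipe}

The following lemma is the purpose of the refresh rules. It says that the victim of a set is credited for the reset of any larger member of the set, even one far beyond the victim's own range.

\begin{lemma}\label{lem:cascade}
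Let $v$ be the victim of $\sigma$ in round $t$. If some $d\in\sigma$ with $d>v$ is reset in a round $r\ge t$, then $v$ is refreshed in some round of $[t,r]$.
\end{lemma}

\begin{proof}
Let $w_0>w_1>\dots>w_m=v$ be the chain of Definition~\ref{def:victim}.

We first show that some member of the chain is refreshed during $[t,r]$. If $d$ is on the chain, this follows from (R1). Otherwise $w_{k+1}<d<w_k$ for some $k$. Since $w_{k+1}$ yields to $w_k$ and $g$ is non-decreasing,
\[
w_{k+1}<d<w_k\le g(w_{k+1})\le g(d).
\]
By the maximality of $w_{k+1}$, the index $d$ does not yield to $w_k$. As $d<w_k\le g(d)$, it must be the clock condition that fails, so
\[
a_t(d)<b_t(w_k)\le a_t(w_{k+1}).
\]
If $w_{k+1}$ is reset during $[t,r]$, it is refreshed by (R1). If not, let $r'$ be the first round of $[t,r]$ in which $d$ is reset. Then $a_{r'}(d)=a_t(d)<a_t(w_{k+1})=a_{r'}(w_{k+1})$, and $w_{k+1}$ is refreshed in round $r'$ by (R2).

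Next we show, for every $k<m$, that if $w_k$ is refreshed during $[t,r]$, then so is $w_{k+1}$. Again we may assume that $w_{k+1}$ is not reset during $[t,r]$. Let $r'$ be the first round of $[t,r]$ in which $w_k$ is refreshed. Since $w_{k+1}$ yields to $w_k$ in round $t$,
\[
b_{r'}(w_k)=b_t(w_k)\le a_t(w_{k+1})=a_{r'}(w_{k+1}),
\]
and $w_{k+1}$ is refreshed in round $r'$ by (R3). Following the chain down to $w_m=v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recipe}]
Fix a stream with $x_t\in L_i$ for all $t\ge s$. Put $s'=\max\{s,i\}$ and $\ell=g^{-1}(i)$. Index $i$ is not reset in any round $r\ge s'$, so on these rounds $a_r(i)$ has a constant value $a<s'$.

\paragraph{There are few epochs.}
From round $s'$ on, each $j\in(i,g(i)]$ causes at most one refresh of $i$ through (R2), because afterwards its last reset is later than $a$. Similarly, it causes at most one through (R3). So $i$ is refreshed in $m\le2(g(i)-i)$ rounds from $s'$ on.

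Call a round $r\ge s'$ a \emph{break} if $i$ is refreshed in it, or if some $d<i$ with $a_r(d)<b_r(i)$ is reset in it. The rounds from $s'$ on in which $i$ is not refreshed form at most $m+1$ runs. Within a run, $b_r(i)$ is constant and earlier than the start of the run, so each $d<i$ causes at most one break there. The number of breaks is thus at most
\[
m+(m+1)(i-1)=(m+1)i-1.
\]
Cut $[s',\infty)$ after each break, and call the resulting intervals \emph{epochs}. There are at most $(m+1)i\le2i\,g(i)-i$ epochs, and only the last round of an epoch can be a break.

\paragraph{Each epoch contains few mistakes.}
Suppose that $t>s'$ and $\hat x_t\notin L_i$. Then $i\in P_t$, so $i$ was removed in round $t$ as the victim of an exhausted set $\sigma_t\subseteq P_t$. We claim that two such rounds $t<t'$ in the same epoch satisfy $P_t\cap[\ell]\ne P_{t'}\cap[\ell]$.

Suppose instead that these sets are equal. There is no break in $[t,t'-1]$. We check that no $d\in\sigma_t$ is reset in round $t'-1$.
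\begin{itemize}
\item If $d>i$, such a reset would cause a refresh of $i$ during $[t,t'-1]$, by Lemma~\ref{lem:cascade}. That would be a break.
\item The index $d=i$ is not reset from round $s'$ on.
\item If $\ell<d<i$, then $g(d)\ge i$. Since $i$ is the victim of $\sigma_t$, the index $d$ does not yield to $i$ in round $t$, and so $a_t(d)<b_t(i)$. A first reset of $d$ in a round $r\in[t,t'-1]$ would have $a_r(d)=a_t(d)<b_t(i)\le b_r(i)$. That would be a break.
\item If $d\le\ell$, then $d\in P_t\cap[\ell]\subseteq P_{t'}$, which means that $d$ is not reset in round $t'-1$.
\end{itemize}
Hence $x_{t'-1}\in\bigcap_{d\in\sigma_t}L_d$. The stream has no repetitions and $t'-1\ge t$, so this element was unseen in round $t$. This contradicts the exhaustion of $\sigma_t$, and proves the claim.

It follows that each epoch contains at most $2^\ell$ mistakes made after round $s'$. The interval $[s,s']$ has at most $i$ rounds. The total number of mistakes from round $s$ on is therefore at most
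\[
i+(2i\,g(i)-i)\,2^\ell\le2i\,g(i)\,2^\ell.\qedhere
\]
\end{proof}

\section{Recovery in Learning from Demonstrations}\label{app:lfd}

In the online model of \citet{joshi}, the learner receives a context $z_t$, chooses an action $\hat y_t$, and then sees a demonstration $y_t$. For a binary reward function $r$, a round is \emph{consistent} with $r$ if $r(z_t,y_t)=1$, and is a \emph{mistake} for $r$ if $r(z_t,\hat y_t)=0$. The recovery bound for $r$ is the supremum of the expected number of mistakes for $r$ over all sequences and all intervals of rounds consistent with $r$.

\citet{kpr} reduce generation to this model, and show that countable reward classes admit $O(\log i)$ mistakes when the target is fixed. The proof of Theorem~\ref{thm:recipe} uses a feature that general reward classes lack: once an intersection is exhausted, the adversary can never again show an element of it. With arbitrary contexts, the same conflict can be posed indefinitely.

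\begin{theorem}\label{thm:lfd}
There is a countable class of binary reward functions, with two actions and a rewarded action in every context, such that no possibly randomized learner has a finite recovery bound for every reward function in the class.
\end{theorem}

\begin{proof}
The contexts are $2,3,\dots$ and the actions are $0$ and $1$. Let $r_1(z,y)=1$ exactly when $y=0$. For $j\ge2$, let $r_j(z,y)=1$ unless $z=j$ and $y=0$.

Suppose the learner's recovery bounds for $r_2,r_3,\dots$ are all finite. We show the following by induction on $m\ge0$. Every finite history can be extended, using only contexts at most $m+1$, so that it ends with an interval that is consistent with $r_1$ and has at least $m/2$ expected mistakes for $r_1$. For $m=0$, the empty extension suffices.

For $m\ge1$, repeat the following. Extend the history using the statement for $m-1$, and then present context $m+1$. If the learner chooses action $1$ with probability at least $1/2$, demonstrate $0$ and stop. This gives the required interval. Otherwise demonstrate $1$ and start the next repetition.

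Every round of a repetition that does not stop is consistent with $r_{m+1}$, and each such repetition contains more than $1/2$ expected mistakes for $r_{m+1}$. The recovery bound for $r_{m+1}$ is finite, so the process stops. This completes the induction. Since $m$ is arbitrary, the recovery bound for $r_1$ is infinite.
\end{proof}

\end{document}
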